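# Unconditional Work Bounds with Optimal Exponents for Classical Acceleration of $\ell_1$-Regularized PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the degree-weighted work of the unmodified FISTA method on $\ell_1$-regularized PageRank, with teleportation parameter $\alpha$ and regularization parameter $\rho$. Fountoulakis and Martínez-Rubio proved a bound made of an accelerated term $(\rho\sqrt\alpha)^{-1}\log(\alpha/\varepsilon)$ and an overhead $\sqrt{\operatorname{vol}(\mathcal B)}/(\rho\alpha^{3/2})$, assuming that spurious activations stay in a set $\mathcal B$. We reduce this overhead by a factor $1/\alpha$, and we remove the assumption: on every graph the overhead is $O(\min\{r,\alpha^{-1/2}\}/\rho^2)$, where $r$ is the distance from the seed to the complement of the optimal support. We construct trees that attain this bound, up to logarithmic factors, for all $r$ up to about $\min\{\alpha^{-1/4},\rho^{-1/2}\}$. Consequently, FISTA has worst-case work $\widetilde O(\rho^{-a}\alpha^{-b})$ if and only if $a\ge2$ and $b\ge1/2$. In particular, it does not achieve $\widetilde O((\rho\sqrt\alpha)^{-1})$.

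## 1 Introduction

Personalized PageRank scores the nodes of a graph by their proximity to a seed distribution $s$, and it underlies many local clustering methods [ACL06]. Its $\ell_1$-regularized form [FRS+19] is

$$\min_{x\in\mathbb R^n}\ \tfrac12x^\top Qx-\alpha\langle D^{-1/2}s,x\rangle+\alpha\rho\|D^{1/2}x\|_1,$$

with the matrices defined in Section 3. The minimizer is supported on a set $S^\star$ of volume at most $1/\rho$, however large the graph is. A proximal-gradient step only scans the neighborhoods of nonzero coordinates, so its cost is the volume of the current support.

**Motivation.** The non-accelerated method ISTA never leaves $S^\star$ and has work $\widetilde O((\alpha\rho)^{-1})$ [FRS+19]. FISTA [BT09] needs fewer iterations, but its momentum can activate other nodes. Fountoulakis and Martínez-Rubio [FM26] asked whether classical acceleration can replace $1/\alpha$ by $1/\sqrt\alpha$ and still scale as $1/\rho$. Their main result, [FM26, Theorem 4.3], runs FISTA with regularization $2\rho$, assumes that all spurious activations lie in a set $\mathcal B$, and bounds the work by

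$$O\left(\frac1{\rho\sqrt\alpha}\log\frac\alpha\varepsilon+\frac{\sqrt{\operatorname{vol}(\mathcal B)}}{\rho\,\alpha^{3/2}}\right).\tag{1}$$

They also give stars on which FISTA is slower than ISTA. That lower bound is only of order $1/\rho$, so, as noted in [Zho26], it leaves the question open.

**Total work bound.** We prove that on every graph the work of FISTA is

$$O\left(\frac1{\rho\sqrt\alpha}\log\frac\alpha\varepsilon+\min\left\{\frac r{\rho^2},\ \frac1{\rho^2\sqrt\alpha},\ \frac{\sqrt{\operatorname{vol}(\mathcal B)}}{\rho\sqrt\alpha}\right\}\right).\tag{2}$$

Here $r$ is the distance from the seed to the complement of $S^\star$. It is at most $1/\rho$ and at most the diameter. The first two entries of the minimum need no hypothesis. The third holds for any $\mathcal B$ as in (1).

**Worst-case negative result.** We construct trees on which the overhead is $\widetilde\Omega(r/\rho^2)$, for every $r$ up to $\min\{\alpha^{-1/4},\rho^{-1/2}\}/\operatorname{polylog}(1/\rho)$. For $\rho^2\le\alpha\le1/\operatorname{polylog}(1/\rho)$ this gives work $\widetilde\Omega(\rho^{-2}\alpha^{-1/4})$. The question of [FM26] therefore has a negative answer for FISTA.

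**Contributions.**

- *From subgradients to spurious volume.* At any point, the spurious volume is controlled by the squared norm of any subgradient (Lemma 4.1). Along FISTA these squared norms have sum $O(\alpha^{3/2})$ (Lemmas 4.2 and 4.3).
- *An unconditional work bound.* Theorem 4.4 proves (2) for the original objective. It implies (1) with $\alpha^{3/2}$ replaced by $\alpha^{1/2}$.
- *A lower bound and the optimal exponents.* Theorem 4.6 matches the term $r/\rho^2$ in the range above. Corollary 4.7 shows that neither exponent in $\widetilde O(\rho^{-2}\alpha^{-1/2})$ can be lowered, even if the other is raised.

## 2 Related work

The push method of [ACL06] computes an $\epsilon$-approximate PageRank vector in time $O(1/(\alpha\epsilon))$. The support-volume bound and the local analysis of ISTA for the regularized problem are from [FRS+19].

**The COLT'22 problem and specialized algorithms.** Fountoulakis and Yang [FY22] asked for an algorithm with work $\widetilde O((\rho\sqrt\alpha)^{-1})$. Active-set methods with other trade-offs appeared in [MWP23, WY26]. The target was reached by Cui, Wei and Yang [CWY26] using Laplacian solvers, and by Zhou [Zho26] using continuation and constrained accelerated corrections. Li et al. [LXYZ26] obtain expected work $\epsilon^{-1-o(1)}$ for approximate PageRank, with idealized linear solves. None of these methods is FISTA, and we do not propose a faster algorithm. Our lower bound shows that FISTA cannot match them in the worst case.

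**Classical FISTA.** To our knowledge, [FM26] contains the best earlier upper and lower bounds for FISTA itself. We take from it the setting and the idea of comparing with a less regularized solution. Its proof charges activations to the distance from the minimizer. Although this is not stated there, squaring its Lemma 4.1 gives an unconditional overhead $O(\rho^{-2}\alpha^{-5/2})$, which (2) improves by a factor $\alpha^{-2}$.

**Techniques.** Summing optimality conditions to bound a volume goes back to [FRS+19], and [Zho26] uses a related flow argument for a different recurrence. For quadratics, a thresholding step is a proximal-point step in a modified metric [DDD04], so our Lyapunov function is of accelerated proximal-point type [Gül92]. Retaining squared subgradient norms in such inequalities is known, see [LSY22]. The lower bound uses a commutator identity of the kind that is standard for wave equations. The fast passage of radial waves through trees is familiar from quantum walks [CFG02].

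## 3 Preliminaries and notation

Graphs are finite, undirected and unweighted, with adjacency matrix $A$, degrees $d_i\ge1$ and degree matrix $D$. We write $\operatorname{vol}(U)=\sum_{i\in U}d_i$, and $\|x\|_P^2=\langle x,Px\rangle$ for positive semidefinite $P$. Tildes hide polylogarithmic factors in $1/\alpha$, $1/\rho$ and $1/\varepsilon$.

Let $\alpha,\rho\in(0,1)$ and let $s$ be a probability vector. The nodes in its support are the *seeds*. The normalized Laplacian $\mathcal L=I-D^{-1/2}AD^{-1/2}$ satisfies $0\preceq\mathcal L\preceq2I$, so $Q=\alpha I+\frac{1-\alpha}2\mathcal L$ satisfies $\alpha I\preceq Q\preceq I$. The problem is

$$\min_x F_\rho(x)=f(x)+g(x),\qquad f(x)=\tfrac12\|x\|_Q^2-\alpha\langle D^{-1/2}s,x\rangle,\qquad g(x)=\alpha\rho\|D^{1/2}x\|_1.\tag{RPPR}$$

Its minimizer is $x^\star=x^\star(\rho)$, with support $S^\star$. The only external result we use is [FRS+19, Theorems 1 and 2]: for every $\rho>0$,

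$$x^\star(\rho)\ge0\qquad\text{and}\qquad\operatorname{vol}(\operatorname{supp}x^\star(\rho))\le1/\rho.\tag{3}$$

The *exit distance* $r$ is the largest distance from a seed to the complement of $S^\star$. Seeds whose connected component lies inside $S^\star$ are ignored, and $r=0$ if none remain. Thus $r\le|S^\star|\le1/\rho$.

### 3.1 The FISTA algorithm

Put $\theta=\sqrt\alpha$ and $\beta=(1-\theta)/(1+\theta)$. Starting from $x_{-1}=x_0=0$, the method iterates

$$y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=\operatorname{prox}_g\big(y_k-\nabla f(y_k)\big).\tag{FISTA}$$

We write $\Delta_k=F_\rho(x_k)-F_\rho(x^\star)$. For $0<\varepsilon\le\alpha/e$, let $N_\varepsilon=\lceil\alpha^{-1/2}\log(\alpha/\varepsilon)\rceil$.

**Definition 3.1** (as in [FM26]). The work of $N$ iterations is
$$\mathrm{Work}(N)=\sum_{k=0}^{N-1}\big(\operatorname{vol}(\operatorname{supp}y_k)+\operatorname{vol}(\operatorname{supp}x_{k+1})\big).$$

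## 4 FISTA's work analysis in RPPR

The upper bound is proved in Appendix A and the lower bound in Appendix B.

### 4.1 A comparison problem

We run FISTA on $F_\rho$. For the analysis only, define the core set and the spurious sets

$$S=\operatorname{supp}x^\star(\rho/2),\qquad\widetilde A_k=\operatorname{supp}(x_{k+1})\setminus S.$$

Replacing $\rho$ by $2\rho$ gives exactly the sets of [FM26]. By (3), $\operatorname{vol}(S)\le2/\rho$. Since $\operatorname{supp}y_k\subseteq\operatorname{supp}x_k\cup\operatorname{supp}x_{k-1}$,

$$\mathrm{Work}(N)\le3N\operatorname{vol}(S)+3\sum_{k=0}^{N-1}\operatorname{vol}(\widetilde A_k).\tag{4}$$

### 4.2 Subgradients and spurious activations

A single spurious coordinate may have zero subgradient. Taken together, however, the spurious coordinates force a large one.

**Lemma 4.1.** For every $x\in\mathbb R^n$ and every $\xi\in\partial F_\rho(x)$,
$$\operatorname{vol}(\operatorname{supp}(x)\setminus S)\le\frac{4\|\xi\|_2^2}{\alpha^2\rho^2}.$$

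FISTA produces subgradients whose squared norms are paid for by the initial gap, with no loss in $\alpha$.

**Lemma 4.2.** The vector $\xi_{k+1}=(I-Q)(y_k-x_{k+1})$ belongs to $\partial F_\rho(x_{k+1})$. Moreover,
$$\sum_{k\ge1}(1-\theta)^{-k}\|\xi_k\|_2^2\le4\Delta_0\qquad\text{and}\qquad\Delta_k\le2\Delta_0(1-\theta)^k.$$

Finally, the initial gap improves on the general bound $\alpha/2$ wherever a spurious activation is possible.

**Lemma 4.3.** We always have $2\Delta_0\le\alpha$. If no connected component is contained in $S^\star$, then $2\Delta_0\le\alpha^2R$, where $R=\min\{2r,4/\sqrt\alpha\}$.

### 4.3 Work bound

**Theorem 4.4.** Run FISTA on any instance of (RPPR). Let $\mathcal B$ be any set containing every $\widetilde A_k$; the whole node set is allowed. Then

$$\sum_{k\ge0}\operatorname{vol}(\widetilde A_k)\le\Gamma:=\min\left\{\frac{16\,r}{\rho^2},\ \frac{32}{\rho^2\sqrt\alpha},\ \frac{6\sqrt{\operatorname{vol}(\mathcal B)}}{\rho\sqrt\alpha}\right\}.$$

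Moreover, $\Delta_{N_\varepsilon}\le\varepsilon$ and

$$\mathrm{Work}(N_\varepsilon)\le\frac{6N_\varepsilon}\rho+3\Gamma=O\left(\frac1{\rho\sqrt\alpha}\log\frac\alpha\varepsilon+\Gamma\right).$$

**Remark 4.5.** The work is $O((\rho\sqrt\alpha)^{-1}\log(\alpha/\varepsilon))$ whenever $r\sqrt\alpha\le\rho$. Since $r\le1/\rho$, this holds on every graph when $\alpha\le\rho^4$.

### 4.4 The quadratic dependence on $1/\rho$ is necessary

Let $\Lambda=\log_2(2/\rho)$. We have not optimized the powers of $\Lambda$ below.

**Theorem 4.6.** There is an absolute constant $c_1>0$ with the following property. Suppose that

$$1\le\bar r\le c_1\Lambda^{-18}\min\{\alpha^{-1/4},\rho^{-1/2}\}.\tag{5}$$

Then there is a tree with a single seed and exit distance at most $\bar r$, and an integer $N\le1/(3\sqrt\alpha)$, such that
$$\mathrm{Work}(N)\ge\sum_{k=0}^{N-1}\operatorname{vol}(\widetilde A_k)\ge\frac{c_1\bar r}{\rho^2\Lambda^{18}}.$$

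Up to logarithmic factors, the mechanism is as follows. The iterates form a wave of period $\bar r$. The wave spreads over a volume $1/(\bar r\rho^2)$ before thresholding becomes significant, and it keeps oscillating there for $\bar r^2$ iterations.

**Corollary 4.7.**

(i) Under (5), the worst case of $\mathrm{Work}(N_\varepsilon)$ over instances with exit distance at most $\bar r$ is
$$\widetilde\Theta\left(\frac1{\rho\sqrt\alpha}+\frac{\bar r}{\rho^2}\right).$$

(ii) The bound $\mathrm{Work}(N_\varepsilon)=\widetilde O(\rho^{-a}\alpha^{-b})$ holds for all instances if and only if $a\ge2$ and $b\ge1/2$.

The lower bounds in both parts use trees with one seed. Remark B.5 treats early stopping.

## 5 Conclusion, limitations and future work

FISTA is a local algorithm on every graph, and $\widetilde O(\rho^{-2}\alpha^{-1/2})$ is the best bound of product form on its work. Our bounds match up to logarithmic factors when the exit distance satisfies (5).

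Two questions remain open. For unrestricted exit distance and $\rho^2\le\alpha\le1/\operatorname{polylog}(1/\rho)$, we only locate the worst-case overhead between $\widetilde\Omega(\rho^{-2}\alpha^{-1/4})$ and $O(\rho^{-2}\alpha^{-1/2})$. Also, the lower bound needs $1/\alpha$ to be at least polylogarithmic in $1/\rho$, so it does not determine the exponent of $1/\rho$ for a fixed $\alpha$.

## Appendix A. Proofs

**Proof of Lemma 4.1.** For any $z\in\mathbb R^n$, with $p=D^{-1/2}z$ and $U=\{i:z_i>0\}$, the edges inside $U$ cancel and

$$\sum_{i\in U}\sqrt{d_i}\,(Qz)_i=\alpha\sum_{i\in U}d_ip_i+\frac{1-\alpha}2\sum_{i\in U}\ \sum_{j\notin U,\,j\sim i}(p_i-p_j)\ge0.\tag{6}$$

Let $\bar x=x^\star(\rho/2)\ge0$. Optimality gives $\nabla_if(\bar x)\ge-\frac12\alpha\rho\sqrt{d_i}$ for all $i$. The sets $U^+=\{i:x_i>\bar x_i\}$ and $U^-=\{i:x_i<0\}$ are disjoint and cover $\operatorname{supp}(x)\setminus S$. We have

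$$\begin{aligned}\xi_i&=\nabla_if(x)+\alpha\rho\sqrt{d_i}\ \ge\ (Q(x-\bar x))_i+\tfrac12\alpha\rho\sqrt{d_i}&&(i\in U^+),\\-\xi_i&=-\nabla_if(x)+\alpha\rho\sqrt{d_i}\ \ge\ (Q(-x))_i+\alpha\rho\sqrt{d_i}&&(i\in U^-).\end{aligned}$$

Multiply by $\sqrt{d_i}$, sum, and apply (6) with $z=x-\bar x$ and $z=-x$, respectively. For each $U\in\{U^+,U^-\}$ this gives

$$\tfrac12\alpha\rho\operatorname{vol}(U)\le\sum_{i\in U}\sqrt{d_i}\,|\xi_i|\le\sqrt{\operatorname{vol}(U)}\,\|\xi_U\|_2.$$

Hence $\operatorname{vol}(U)\le4\|\xi_U\|_2^2/(\alpha\rho)^2$. Adding the two bounds proves the lemma. ∎

**Proof of Lemma 4.2.** The proximal step gives $y_k-\nabla f(y_k)-x_{k+1}\in\partial g(x_{k+1})$. Adding $\nabla f(x_{k+1})$ shows that $\xi_{k+1}\in\partial F_\rho(x_{k+1})$.

Let $W=I-\mathcal L/2$, so that $0\preceq W\preceq I$ and $I-Q=(1-\alpha)W$. Define

$$z_k=x_k-x^\star,\qquad u_k=x_k-x_{k-1},\qquad w_k=\theta z_k+(1-\theta)u_k,$$
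$$G_k=(1-\alpha)(y_k-x_{k+1})=(1-\theta)^2u_k-(1-\theta^2)u_{k+1}.$$

Then $\xi_{k+1}=WG_k$, so $\|\xi_{k+1}\|_2^2\le\|G_k\|_W^2$. Since $w_{k+1}=\theta z_k+u_{k+1}$,

$$w_{k+1}+G_k=(1-\theta)w_k+\theta\,(\theta z_{k+1}).$$

Expand $\|\cdot\|_W^2$ on the left and use its convexity on the right:

$$\|w_{k+1}\|_W^2+2\langle\xi_{k+1},w_{k+1}\rangle+\|\xi_{k+1}\|_2^2\le(1-\theta)\|w_k\|_W^2+\theta\alpha\|z_{k+1}\|_2^2.$$

Strong convexity of $F_\rho$ gives $\langle\xi_{k+1},z_{k+1}\rangle\ge\Delta_{k+1}+\frac\alpha2\|z_{k+1}\|_2^2$. Convexity gives $\langle\xi_{k+1},u_{k+1}\rangle\ge\Delta_{k+1}-\Delta_k$. Therefore $\Psi_k=2\Delta_k+\|w_k\|_W^2$ satisfies

$$\Psi_{k+1}+\|\xi_{k+1}\|_2^2\le(1-\theta)\Psi_k.$$

Also $\Psi_0\le2\Delta_0+\alpha\|x^\star\|_2^2\le4\Delta_0$. Dividing by $(1-\theta)^{k+1}$ and telescoping gives both claims. ∎

**Proof of Lemma 4.3.** The function $t\mapsto F_\rho(tx^\star)$ is minimized at $t=1$. Hence
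$$E:=\|x^\star\|_Q^2=\alpha\langle D^{-1/2}s,x^\star\rangle-g(x^\star),\qquad 2\Delta_0=E.$$
Let $p=D^{-1/2}x^\star$, and let $v$ be a seed with the largest value of $p$. Then

$$E=\alpha\sum_id_ip_i^2+\frac{1-\alpha}2\sum_{\text{edges }ij}(p_i-p_j)^2\le\alpha p_v.$$

We may assume $p_v>0$. Since $E\ge\alpha p_v^2$, we get $p_v\le1$ and $E\le\alpha$.

Under the additional hypothesis, there is a shortest path from $v$ to a zero of $p$, with between $1$ and $r$ edges. Cauchy–Schwarz along it gives
$$E\ge\alpha p_v^2+\frac{(1-\alpha)p_v^2}{2r}\ge\frac{p_v^2}{2r}.$$
Let $t\ge1$ be the first step of the path at which $p\le p_v/2$. For $\alpha\le1/2$, the first $t$ nodes and edges give
$$E\ge\frac{p_v^2}4\Big(\alpha t+\frac{1-\alpha}{2t}\Big)\ge\frac{\sqrt\alpha\,p_v^2}4.$$
For $\alpha>1/2$ the same bound follows from $E\ge\alpha p_v^2$. Thus $p_v^2\le RE\le R\alpha p_v$, and $E\le\alpha p_v\le\alpha^2R$. ∎

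**Proof of Theorem 4.4.** Lemmas 4.2 and 4.3 give $\Delta_k\le\alpha e^{-\theta k}$, so $\Delta_{N_\varepsilon}\le\varepsilon$. By (4), it remains to bound the spurious volume.

Both the problem and the algorithm separate over connected components. Lemma 4.1 with $x=x^\star$ and $\xi=0$ shows that $S^\star\subseteq S$. Components contained in $S^\star$ therefore have no spurious nodes, and we delete them. This leaves a vector $s\ge0$ of total mass at most one, for which the three proofs above are unchanged. Now $2\Delta_0\le\alpha^2R$, and

$$\sum_{k\ge0}\operatorname{vol}(\widetilde A_k)\le\frac4{\alpha^2\rho^2}\sum_{k\ge1}\|\xi_k\|_2^2\le\frac{16\Delta_0}{\alpha^2\rho^2}\le\frac{8R}{\rho^2}.$$

This gives the first two entries of $\Gamma$. For the third, Lemma 4.1 and $\widetilde A_k\subseteq\mathcal B$ imply
$$\operatorname{vol}(\widetilde A_k)\le\sqrt{\operatorname{vol}(\mathcal B)}\cdot\frac{2\|\xi_{k+1}\|_2}{\alpha\rho}.$$
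By Cauchy–Schwarz and Lemma 4.2, $\sum_{k\ge1}\|\xi_k\|_2\le\sqrt{4\Delta_0/\theta}\le\sqrt{8\alpha}$. Since $2\sqrt8<6$, the proof is complete. ∎

## Appendix B. A lower bound on trees

We first reduce the dynamics to a short chain of oscillators. We then show that the chain keeps a constant fraction of its energy for a long time. Finally, we show that this energy must appear frequently at the end of the chain, where the volume is largest.

Below, $c$ and $C$ are positive absolute constants that may change between occurrences. They do not depend on the constant $c_0$, which is chosen sufficiently small in terms of them. The constant $c_1$ is chosen last.

### B.1 Construction

**Parameters.** Let $\ell\ge1$ be the largest power of two not exceeding $\bar r$. Choose $\delta\in(c_0\Lambda^{-5}/2,\ c_0\Lambda^{-5}]$ so that $1/\delta$ is a power of two. Set

$$\omega=\frac{\delta^2}{2\ell},\qquad m_j=\frac{\ell\,2^j}{\delta^4}=\frac{2^j}{4\ell\omega^2},\qquad N=\frac\delta{\omega^2},\qquad\lambda=\frac\rho{\sqrt\ell}.$$

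For small enough $c_1$, assumption (5) implies

$$\max\{\sqrt\alpha,\rho\}\le\frac{\delta^7}{4\ell^2}=\delta^3\omega^2.\tag{7}$$

The integer $N$ therefore satisfies $1/(\delta\omega)\le N\le1/(3\sqrt\alpha)$. Let $h$ be the integer with

$$\frac{\delta^2\omega^2\ell}{2\rho^2}<m_h\le\frac{\delta^2\omega^2\ell}{\rho^2}.\tag{8}$$

Equivalently, $h=\lfloor\log_2(4\delta^2\ell^2\omega^4/\rho^2)\rfloor$. The argument of this logarithm lies between $4$ and $\rho^{-2}$, so $2\le h\le2\Lambda$.

**The tree.** There are generations $0,\dots,h+1$, of sizes $n_0=1$ and $n_{j+1}=\max\{1,2^j/\ell\}$. For $j\le h$, each node of generation $j$ has $n_{j+1}/n_j\in\{1,2\}$ children. It is joined to each child by its own path with $\ell_j=\max\{1,\ell/2^j\}$ edges. Note that $n_{j+1}/\ell_j=2^j/\ell$.

- Nodes of generations $1,\dots,h$ are *hubs*. Each hub of generation $j$ receives $m_j/(2n_j)$ pendant leaves.
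- Nodes of generations $0$ and $h+1$ are *anchors*. Each receives $\lceil35/(\rho^2\sqrt\alpha)\rceil$ pendant leaves.
- The seed $v$ is the unique hub of generation $1$.

Let $X_j$ consist of the hubs of generation $j$ and their leaves. Let $X$ be the union of the $X_j$ and the interior nodes of the paths. The hubs of generation $j$ have volume at least $m_j/2$, and
$$m_j\le\operatorname{vol}(X_j)=m_j+n_j+n_{j+1}\le(1+2\delta^4)m_j.$$
The path interiors have total volume at most $4\ell=2\delta^4m_1$. Hence $\operatorname{vol}(X)\le Cm_h$, and (8) gives

$$\lambda\sqrt{\operatorname{vol}(X)}\le C\delta\omega.\tag{9}$$

By Theorem 4.4, every iterate has support volume at most $34/(\rho^2\sqrt\alpha)$. So the anchors are never active, and by induction neither are their leaves. All iterates, and their limit $x^\star$, are thus supported in $X$. In particular, the exit distance is at most $\ell$.

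The hubs of generation $h$ are permuted transitively by automorphisms fixing $v$. By (7) and (8), their volume exceeds $1/(4\delta\rho)>2/\rho$. Uniqueness of the minimizers and (3) show that they all lie outside $S$ and $S^\star$.

**Rescaled dynamics.** Call a function *radial* if it vanishes outside $X$ and its value at a node of $X$ depends only on the node's type (hub, leaf or path) and its distance from generation $0$. On radial functions, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ are weighted by degrees. The Euclidean norm on $\mathbb R^h$ is $|\cdot|$. Define

$$(La)(i)=\frac12\Big(a(i)-\frac1{d_i}\sum_{i'\sim i}a(i')\Big)\qquad(i\in X).$$

This operator is self-adjoint on radial functions, with $0\prec L\preceq I$ and $\|a\|_L^2=\frac12\sum_{\text{edges }ii'}(a(i)-a(i'))^2$. In these coordinates we write $Q=\alpha I+(1-\alpha)L$ and $M=I-Q\succeq0$.

The functions $p_k=D^{-1/2}x_k/(\alpha\sqrt\ell)$ and $p^\star=D^{-1/2}x^\star/(\alpha\sqrt\ell)$ are radial. Put $z_k=p_k-p^\star$ and $u_k=p_k-p_{k-1}$. On $X$, the update and the optimality condition read

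$$p_{k+1}=M(p_k+\beta u_k)+\frac{e_v}{d_v\sqrt\ell}-\lambda\sigma_{k+1},\qquad Qp^\star=\frac{e_v}{d_v\sqrt\ell}-\lambda\sigma^\star.\tag{10}$$

Here $\sigma_k$ and $\sigma^\star$ are radial, and are coordinatewise subgradients of the absolute value at $p_k$ and $p^\star$. With $\tau_k=\lambda(\sigma_k-\sigma^\star)$, we obtain from (9) and (10)

$$M(u_{k+1}-\beta u_k)+Qz_{k+1}+\tau_{k+1}=0,\qquad\|\tau_k\|_\infty\le2\lambda,\qquad\|\tau_k\|\le C\delta\omega.\tag{11}$$

### B.2 Results

Let $\phi_j$ be the radial function that equals $1$ on $X_j$, vanishes on the other sets $X_{j'}$ and at the anchors, and is linear along each path. For a radial function $a$, let $a_j$ be its value at the nodes of generation $j$, so that $a_0=a_{h+1}=0$. Define $\mathsf Ha,\mathsf Ta\in\mathbb R^h$ by

$$(\mathsf Ha)_j=\sqrt{m_j}\,a_j,\qquad(\mathsf Ta)_j=\langle a,\phi_j\rangle/\sqrt{m_j}.$$

Let $J$ be the $h\times h$ tridiagonal matrix with diagonal entries $3$ and off-diagonal entries $-\sqrt2$. Its spectrum lies in $[3-2\sqrt2,\,3+2\sqrt2]$. Let $\Pi$ be the spectral projector of $L$ onto eigenvalues at most $\omega^2/\delta$, and let $\Pi^\perp=I-\Pi$.

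The first lemma says that the low modes of $L$ are described by $\omega^2J$, and that a bounded force has little effect on the other modes.

**Lemma B.1.** Every radial function $a$ satisfies:

(a) $\mathsf TLa=\omega^2J\mathsf Ha$ and $|\mathsf Ta|+|\mathsf Ha|\le C\|a\|$.

(b) $\omega\|a\|\le C\|a\|_L$, $\ |\mathsf Ta-\mathsf Ha|\le C\ell\|a\|_L$, and $\|a\|\le C|\mathsf Ta|+C\ell\|a\|_L$.

(c) $\|\Pi a\|\le C|\mathsf T\Pi a|$, $\ |\mathsf T\Pi^\perp a|\le C\delta\|a\|$, and $\|L\Pi a\|\le C\omega^2\|\Pi a\|$.

(d) $\lambda\|\Pi^\perp a\|_{L^{-1}}\le C\delta\omega\|a\|_\infty$.

**Proof.** (a) The function $\phi_j$ has constant slope on each path and zero slope on leaf edges. Therefore

$$\langle La,\phi_j\rangle=\frac{2^{j-1}(a_j-a_{j-1})+2^j(a_j-a_{j+1})}{2\ell}=\omega^2m_j(3a_j-a_{j-1}-2a_{j+1}).\tag{12}$$

Dividing by $\sqrt{m_j}$ gives the identity. By the volume estimates of Section B.1, the Gram matrix $K$ of the functions $\phi_j/\sqrt{m_j}$, which is tridiagonal, satisfies $\|K-I\|\le C\delta^4$. Thus $|\mathsf Ta|\le C\|a\|$. The bound on hub volumes gives $|\mathsf Ha|^2\le2\|a\|^2$.

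(b) Let $\hat a=\sum_ja_j\phi_j$. The difference $a-\hat a$ vanishes at all hubs and anchors, so by (12) it is $L$-orthogonal to $\hat a$. Hence
$$\|a\|_L^2=\omega^2\langle\mathsf Ha,J\mathsf Ha\rangle+\|a-\hat a\|_L^2,$$
and $\omega|\mathsf Ha|\le C\|a\|_L$. Cauchy–Schwarz along each path and each leaf edge gives $\|a-\hat a\|\le C\ell\|a-\hat a\|_L\le C\ell\|a\|_L$. Also $\|\hat a\|\le C|\mathsf Ha|$ and $\mathsf T\hat a=K\mathsf Ha$. Consequently,
$$\|a\|\le C|\mathsf Ha|+C\ell\|a\|_L,\qquad|\mathsf Ta-\mathsf Ha|\le C(\ell+\delta^4/\omega)\|a\|_L.$$
All three claims follow, since $\delta^4/\omega\le\ell\le1/\omega$.

(c) We have $\ell\|\Pi a\|_L\le\ell\omega\delta^{-1/2}\|\Pi a\|\le\delta\|\Pi a\|$. Apply the last inequality of (b) to $\Pi a$ and absorb this term to get the first claim. By (a), $\mathsf T\Pi^\perp a=\omega^2J\mathsf HL^{-1}\Pi^\perp a$, which gives the second. The first claim applied to $La$, together with (a), gives $\|L\Pi a\|\le C|\mathsf TL\Pi a|\le C\omega^2\|\Pi a\|$.

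(d) Let $Z$ be the maximum of $\|\Pi^\perp a\|_{L^{-1}}$ over radial $a$ with $\|a\|_\infty\le1$, and let $a$ attain it. Let $\bar a_j$ be the degree-weighted mean of $a$ on $X_j$, and put $\bar a=\sum_j\bar a_j\phi_j$. Write $a=\bar a+a'+a''$, with $a'$ supported on $\bigcup_jX_j$ and $a''$ on the path interiors. Both are bounded by $2$ in absolute value.

The function $a'$ has weighted mean zero on each star formed by a hub and its leaves. So for every radial $b$,
$$\langle a',b\rangle=\sum_{\text{leaves }i\in X}a'(i)\big(b(i)-b(\text{hub of }i)\big)\le C\sqrt{\operatorname{vol}(X)}\,\|b\|_L.$$
Thus $\|\Pi^\perp a'\|_{L^{-1}}\le\|a'\|_{L^{-1}}\le C\sqrt{\operatorname{vol}(X)}$. Next, $\|\Pi^\perp a''\|_{L^{-1}}\le\|a''\|/\omega\le C\sqrt\ell/\omega$.

Finally, $L\bar a$ is supported on the hubs. By (12) and the bound on hub volumes, $\|L\bar a\|_\infty\le12\omega^2$. The definition of $Z$ now gives
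$$\|\Pi^\perp\bar a\|_{L^{-1}}\le\frac\delta{\omega^2}\|\Pi^\perp L\bar a\|_{L^{-1}}\le12\delta Z.$$
Absorbing this term yields $Z\le C(\sqrt{\operatorname{vol}(X)}+\sqrt\ell/\omega)$. By (9) and (7), $\lambda Z\le C(\delta\omega+\rho/\omega)\le C\delta\omega$. ∎

Define $q_k=\mathsf Tz_k$ and $\dot q_k=q_k-q_{k-1}=\mathsf Tu_k$. These vectors nearly solve a wave equation.

**Lemma B.2.** For all $k\ge0$,

$$\|z_k\|_L+\omega\|z_k\|+\|u_k\|\le C,\qquad\sum_{t\ge0}\big(\|u_t\|_L^2+\|u_{t+1}-u_t\|^2\big)\le C,\tag{13}$$

$$|\mathsf TQz_k-\omega^2Jq_k|\le C\delta\omega,\qquad|\dot q_{k+1}-\dot q_k+\omega^2Jq_k|\le C\delta\omega.\tag{14}$$

**Proof.** For $P\in\{I,\Pi\}$, let $E_k^P=\|Pu_k\|_M^2+\|Pz_k\|_Q^2$. Take the inner product of (11) with $2Pu_{k+1}$. Since $P$ commutes with $M$ and $Q$,

$$E_k^P-E_{k+1}^P=(1-\beta^2)\|Pu_k\|_M^2+\|P(u_{k+1}-\beta u_k)\|_M^2+\|Pu_{k+1}\|_Q^2+2\langle\tau_{k+1},Pu_{k+1}\rangle.\tag{15}$$

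Since $p_0=0$ and $\langle\sigma_k,p_k\rangle=\|p_k\|_1$, for every $t\ge0$ we have

$$\sum_{k<t}\langle\tau_{k+1},u_{k+1}\rangle=\lambda\big(\|p_t\|_1-\langle\sigma^\star,p_t\rangle\big)+\lambda\sum_{k<t}\big(\|p_k\|_1-\langle\sigma_{k+1},p_k\rangle\big)\ge0.\tag{16}$$

Lemma 4.3 gives $E_0^I=2\Delta_0/(\alpha^2\ell)\le2$. Summing (15) with $P=I$ shows that $E_k^I\le2$, and that each of the first three terms on its right side has sum at most $2$ over $k$.

We have $M+Q=I$ and $(1-\beta)^2\le1-\beta^2$. Hence
$$\|u_{k+1}-u_k\|^2\le2\|u_{k+1}-\beta u_k\|_M^2+2(1-\beta^2)\|u_k\|_M^2+2\|u_{k+1}\|_Q^2+2\|u_k\|_Q^2.$$
Together with $\|u_k\|^2=\|u_k\|_M^2+\|u_k\|_Q^2$, $L\preceq2Q$ and Lemma B.1(b), this proves (13).

By Lemma B.1(a), $\mathsf TQ=\alpha\mathsf T+(1-\alpha)\omega^2J\mathsf H$. Lemma B.1(b), (13) and (7) then give
$$|\mathsf TQz_k-\omega^2Jq_k|\le C(\alpha/\omega+\omega^2\ell)\le C\delta\omega,\qquad|\mathsf TQu_k|\le C\omega^2.$$
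Rewrite (11) as
$$u_{k+1}-u_k=-(1-\beta)u_k-Qz_k-\beta Qu_k-\tau_{k+1}.$$
Applying $\mathsf T$, and using $1-\beta\le2\sqrt\alpha\le\omega^2$ and $\omega\le\delta$, proves (14). ∎

The error in (14) is too large to be summed over $N$ steps. To show that the oscillation persists, we use the fact that thresholding dissipates energy only when a coordinate reaches or crosses zero.

**Lemma B.3.** For $0\le k\le N$, we have $|\dot q_k|^2+\omega^2|q_k|^2\ge c$.

**Proof.** *Initial energy.* By (7), $\rho\|\phi_1\|_1\le C\rho m_1\le C\delta^3$. So (10) gives $\langle Qp^\star,\phi_1\rangle\ge1/(2\sqrt\ell)$. Since $z_0=-p^\star$ and $\ell m_1=1/(2\omega^2)$, it follows that $|\mathsf TQz_0|\ge\omega/\sqrt2$. Now (14) gives $\omega|q_0|\ge c$. By Lemma B.1(a),(c) and (13), $|q_0|\le C\|\Pi z_0\|+C\delta/\omega$. Thus $\omega\|\Pi z_0\|\ge c$, and Lemma B.1(b) yields $E_0^\Pi\ge c$.

*Linear losses.* By Lemma B.1(c) and (7), on the range of $\Pi$ we have $Q\preceq C\omega^2I$ and $M\succeq I/2$. So (11) and (13) give $\|\Pi(u_{k+1}-\beta u_k)\|\le C\omega$. Also $1-\beta^2\le4\sqrt\alpha\le\omega^2$. For $P=\Pi$, each of the first three terms on the right of (15) is therefore at most $C\omega^2$. Their total over $N$ steps is at most $C\delta$.

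*Thresholding losses.* Fix $t\le N$ and a node $i$. The quantity $|p_k(i)|-\sigma_{k+1}(i)p_k(i)$ vanishes unless $k$ ends a maximal time interval $[k',k]$ on which the coordinate has a constant nonzero sign. Suppose this sign is positive; the other case is symmetric. Then $u_{k'}(i)>0$ and $p_{k+1}(i)\le0$, so
$$|p_k(i)|-\sigma_{k+1}(i)p_k(i)\le2p_k(i)\le2\big(u_{k'}(i)-u_{k+1}(i)\big)\le2\sum_{j=k'}^k|u_{j+1}(i)-u_j(i)|.$$
These intervals are disjoint. Insert this bound in (16), and use Cauchy–Schwarz, (9), (13) and $p_t=z_t-z_0$:
$$\sum_{k<t}\langle\tau_{k+1},u_{k+1}\rangle\le2\lambda\|p_t\|_1+2\lambda\sum_{k<t}\|u_{k+1}-u_k\|_1\le C\delta\omega\Big(\frac1\omega+\sqrt N\Big)\le C\delta.$$

*Transfer to high modes.* By Lemma B.1(d), (11) and (13),
$$\sum_{k<t}|\langle\tau_{k+1},\Pi^\perp u_{k+1}\rangle|\le C\delta\omega\sum_{k<t}\|u_{k+1}\|_L\le C\delta\omega\sqrt N\le C\delta.$$

Summing (15) with $P=\Pi$ now gives $E_t^\Pi\ge E_0^\Pi-C\delta\ge c$. On the other hand, Lemma B.1(c) implies $\|\Pi a\|\le C|\mathsf Ta|+C\delta\|a\|$. Therefore
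$$E_t^\Pi\le\|\Pi u_t\|^2+C\omega^2\|\Pi z_t\|^2\le C\big(|\dot q_t|^2+\omega^2|q_t|^2\big)+C\delta^2,$$
and the lemma follows. ∎

**Proof of Theorem 4.6.** For every $h\times h$ matrix $B$,
$$\langle\dot q_{k+1},Bq_k\rangle-\langle\dot q_k,Bq_{k-1}\rangle=\langle\dot q_{k+1}-\dot q_k,Bq_k\rangle+\langle\dot q_k,B\dot q_k\rangle.$$
By (13), $|\dot q_k|\le C$ and $|q_k|\le C/\omega$. Summing the identity and using (14) gives

$$\Big|\sum_{k=1}^N\big(\langle\dot q_k,B\dot q_k\rangle-\omega^2\langle Jq_k,Bq_k\rangle\big)\Big|\le C\|B\|\Big(\frac1\omega+\delta N\Big)\le C\|B\|\delta N.\tag{17}$$

With $B=I$, this gives $\sum_k|\dot q_k|^2\le6\omega^2\sum_k|q_k|^2+C\delta N$. By Lemma B.3,

$$\omega^2\sum_{k=1}^N|q_k|^2\ge cN.\tag{18}$$

We next choose $B$ to isolate the last coordinate. The eigenvalues and orthonormal eigenvectors of $J$ are
$$\nu_a=3-2\sqrt2\cos\frac{\pi a}{h+1},\qquad\psi_a(j)=\sqrt{\frac2{h+1}}\,\sin\frac{\pi aj}{h+1}\qquad(1\le a\le h).$$
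Distinct eigenvalues differ by at least $ch^{-2}$. The numbers $\gamma_a=\psi_a(h)$ satisfy $\gamma_a^2\ge ch^{-3}$ and $\sum_a\gamma_a^2=1$. The matrix
$$B=\sum_{a\ne b}\frac{\gamma_a\gamma_b}{\nu_a-\nu_b}\,\psi_a\psi_b^\top$$
is antisymmetric, and its Frobenius norm is at most $Ch^2$. For $q=\sum_at_a\psi_a$,
$$2\langle Jq,Bq\rangle=\sum_{a\ne b}\gamma_a\gamma_bt_at_b=q(h)^2-\sum_a\gamma_a^2t_a^2\le q(h)^2-ch^{-3}|q|^2.$$
Antisymmetry gives $\langle\dot q_k,B\dot q_k\rangle=0$. Since $h^5\delta\le32c_0$, (17) and (18) yield

$$\omega^2\sum_{k=1}^Nq_k(h)^2\ge ch^{-3}N-Ch^2\delta N\ge ch^{-3}N.\tag{19}$$

Every summand $\omega^2q_k(h)^2$ is at most $C$. If $x_k$ vanishes on the hubs of generation $h$, then $(\mathsf Hz_k)_h=0$, because $x^\star$ also vanishes there. In that case Lemma B.1(b) and (13) give $\omega^2q_k(h)^2\le C\omega^2\ell^2\le C\delta^4$.

By (19), these hubs must be active for at least $ch^{-3}N$ indices $k\in\{1,\dots,N\}$. They are then all active, they lie outside $S$, and their volume is at least $m_h/2$. Using (8), we conclude that
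$$\sum_{k=0}^{N-1}\operatorname{vol}(\widetilde A_k)\ge\frac{c\,Nm_h}{h^3}\ge\frac{c\,\delta^3\ell}{h^3\rho^2}\ge\frac{c_1\bar r}{\rho^2\Lambda^{18}}.\qquad∎$$

### B.3 The accelerated term and the exponents

We return to the notation of Section 3.

**Lemma B.4.** Let $\rho\le1/8$, and seed the center of a star with $m=\lfloor1/(4\rho)\rfloor$ leaves. Then $\operatorname{vol}(\operatorname{supp}x_k)\ge m$ for every $k\ge1$, and $\Delta_k\ge\alpha\rho/9$ for $k\le1/(3\sqrt\alpha)$.

**Proof.** Let $\mu_k=\sum_i\sqrt{d_i}\,x_{k,i}$. We have $QD^{1/2}\mathbf 1=\alpha D^{1/2}\mathbf 1$, and thresholding changes this weighted sum by at most $2m\alpha\rho\le\alpha/2$. Hence
$$\mu_{k+1}=2(1-\theta)\mu_k-(1-\theta)^2\mu_{k-1}+\alpha\zeta_k,\qquad\zeta_k\in[\tfrac12,\tfrac32].$$
For $k\ge1$, solving the recurrence gives
$$\mu_k=\alpha\sum_{j<k}(j+1)(1-\theta)^j\zeta_{k-1-j}\in\big(0,\tfrac32\alpha k^2\big].$$
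So $x_k\ne0$, and by symmetry either the center or all the leaves are active.

Letting $k\to\infty$ shows that $\sum_i\sqrt{d_i}\,x_i^\star\ge1/2$. For $k\le1/(3\sqrt\alpha)$ we have $\mu_k\le1/6$, so Cauchy–Schwarz gives $\|x_k-x^\star\|_2^2\ge1/(18m)\ge2\rho/9$. Strong convexity completes the proof. ∎

**Proof of Corollary 4.7.** The upper bounds follow from Theorem 4.4.

For (i), note that $N_\varepsilon\ge1/\sqrt\alpha$. The star of Lemma B.4 has exit distance at most $1$ and work $\Omega(N_\varepsilon/\rho)$. Theorem 4.6 supplies the other term.

For (ii), take $\varepsilon=\alpha\rho/20$. Fixing $\rho=1/8$ and letting $\alpha\to0$ in Lemma B.4 forces $b\ge1/2$. Next take $\bar r=1$ and $\alpha=(c_1\Lambda^{-18})^4$, and let $\rho\to0$. Then (5) holds and $1/\alpha$ is polylogarithmic in $1/\rho$, so Theorem 4.6 forces $a\ge2$. ∎

**Remark B.5 (Early stopping).** On the tree of Theorem 4.6, Lemma B.3 gives $\|z_{k-1}\|^2+\|z_k\|^2\ge c$. By strong convexity, $\max\{\Delta_{k-1},\Delta_k\}\ge c\alpha^3$ for $1\le k\le N$. So for $\varepsilon<c\alpha^3$, the stated work is incurred before two consecutive iterates are $\varepsilon$-accurate.

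With two seeds, the lower bounds hold even if an oracle stops FISTA at its first $\varepsilon$-accurate iterate, for any $\varepsilon\le\alpha\rho/20$. Take the disjoint union of the tree and the star, both built for the parameter $2\rho$, and give each seed mass $1/2$. This changes (5) only by a constant factor. By homogeneity, the iterates on each component are half of those analyzed above, and the objective gaps are divided by four. The star alone keeps $\Delta_k\ge\alpha\rho/18>\varepsilon$ for all $k\le1/(3\sqrt\alpha)$. By that time the work is $\widetilde\Omega\big((\rho\sqrt\alpha)^{-1}+\bar r\rho^{-2}\big)$.
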